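# The proximal point method for $m$ definable objectives in $\mathbb R^n$: length and complexity of sharp order $m^{n-1}$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal point method for $m$ locally Lipschitz objectives on a closed subset of $\mathbb R^n$, $n\ge2$. Bento et al. showed that its cluster points are Pareto critical when the feasible set is convex and the parameters are suitably bounded. For data drawn from a fixed definable family, such as semialgebraic data of bounded complexity, we prove that every run contained in a ball of radius $r$ has length at most $Cm^{n-1}r$, where $C$ depends only on the family. If the proximal weights are at most one, such a run reaches a $\sigma$-critical point in $O(m^{n-1}r/\sigma)$ iterations. Piecewise affine examples attain both orders, the second for small $\sigma$. Without definability, we show that cluster points are critical whenever the reciprocals of the proximal parameters are not summable.

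**Keywords** Proximal method · multiobjective optimization · Pareto critical point · o-minimal structure · trajectory length · iteration complexity

## 1 Introduction

For $y,z\in\mathbb R^m$, write $y\preceq z$ if $y_i\le z_i$ for all $i$, and $y\prec z$ if all these inequalities are strict. We consider the minimization, for this order, of a locally Lipschitz map $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ over a nonempty closed set $\mathcal D$. The proximal point method moves from $x^k$ to a weakly Pareto point of

$$F_k(x)=F(x)+\frac{\lambda_k}{2}\|x-x^k\|^2\varepsilon^k\quad\text{on}\quad\Omega_k=\{x\in\mathcal D:F(x)\preceq F(x^k)\},\tag{1}$$

where $\lambda_k>0$ and $\varepsilon^k\succ0$ is a unit vector.

The method is due to Bonnel, Iusem and Svaiter [8], who treated convex problems. For quasiconvex problems, see [1]. Bento, Cruz Neto, López, Soubeyran and Souza [4, Theorem 3] removed convexity of the objectives. They proved that every cluster point is Pareto–Clarke critical if $\mathcal D$ is convex, $0<a\le\lambda_k\le b$ and $\varepsilon_i^k\ge c>0$. Later work covers Hadamard manifolds [5], inexact steps [6] and limiting subgradients [3]. A statement about cluster points, however, does not say how far the iterates travel or how soon they become nearly critical.

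More is known for a single objective. Łojasiewicz-type inequalities give finite length of gradient curves and proximal sequences [2, 7, 15]. Daniilidis and Drusvyatskiy [11] obtain finite length for sweeping by a one-parameter definable family of sets. Closest to our work, D'Acunto and Kurdyka [10] bound the length of gradient curves uniformly over a definable family. For a polynomial of degree $d$ in a ball of radius $r$, their bound is of order $d^{n-1}r$.

Our main purpose is to determine how the worst-case length depends on the number of objectives. For $n\ge2$ and data from a fixed definable family, every run in a ball of radius $r$ satisfies

$$\sum_k\|x^{k+1}-x^k\|\le C\,m^{n-1}r,$$

for all parameters and all choices of weakly Pareto points (Theorem 2 and Corollary 1). The exponent $n-1$ cannot be lowered (Theorem 3). For bounded $\lambda_k$, the best criticality residual of such a run after $N$ steps is therefore $O(1/N)$. The usual nonconvex rate for multiobjective descent, which needs no definability, is $O(1/\sqrt N)$ [13]. As a complement, for arbitrary locally Lipschitz objectives we replace the parameter bounds of [4] by the condition $\sum_k1/\lambda_k=\infty$ (Theorem 1).

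The proof of Theorem 2 starts from an estimate for a bounded number of objectives. Summing it over all groups of objectives that can be active together would give too large an exponent. We use it only for groups of at most $n-1$ objectives. The remaining motion is charged to connected components that vanish from the sublevel sets or from their hyperplane sections.

Several ideas are borrowed. Comparison with a definable curve and counting on hyperplanes come from [10, 11, 15]. The interpretation of a proximal step as a projection is known in the scalar case [7]. Our averaging argument is random sampling in the style of [9], and the deformation at regular points is that of the stability theory of feasible sets [14].

Section 2 contains the geometric tools. Section 3 describes the method, Section 4 proves the three theorems, and Section 5 closes with some remarks.

## 2 Multiobjective optimization and definable families

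### 2.1 Pareto critical points

A point $x\in\Omega$ is a *weakly Pareto point* of $F$ on $\Omega$ if no $u\in\Omega$ satisfies $F(u)\prec F(x)$. We write $B[z,r]$ for a closed ball, $d_\Omega$ for the distance to $\Omega$, $\partial$ for the limiting subdifferential and $N_{\mathcal D}$ for the limiting normal cone. For $x\in\mathcal D$, put

$$\omega(x)=\min\Big\{\Big\|\sum_i\alpha_i\xi_i+\nu\Big\|:\ \alpha\succeq0,\ \sum_i\alpha_i=1,\ \xi_i\in\partial f_i(x),\ \nu\in N_{\mathcal D}(x)\Big\}.$$

The function $\omega$ is lower semicontinuous, because $\partial f_i$ and $N_{\mathcal D}$ have closed graphs and $\partial f_i$ is locally bounded. We call $x$ *Pareto critical* if $\omega(x)=0$, and *$\sigma$-critical* if $\omega(x)\le\sigma$. For convex $\mathcal D$, a Pareto critical point is Pareto–Clarke critical in the sense of [4]: for each $u\in\mathcal D$, some Clarke derivative $f_i^\circ(x;u-x)$ is nonnegative.

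**Lemma 1** *Let $c\in\mathbb R^m$ and let $\phi$ be $L$-Lipschitz near $x$. If $x$ is a local minimizer of $\max_i(f_i-c_i)+\phi$ on $\mathcal D$, then $\omega(x)\le L$.*

*Proof* Apply Fermat's rule and the sum and maximum rules [17, Proposition 1.114, Theorems 3.36 and 3.46]. The subgradients of $\phi$ have norm at most $L$. □

### 2.2 Definable families

Fix an o-minimal structure on the real field, for instance the semialgebraic sets. A *definable family* of functions is a collection $\{g(a,\cdot):a\in A\}$ with $g$ definable. We use the following standard facts [12].

- **(O1)** First-order formulas in definable data define definable sets. Definable set-valued maps have definable selections.
- **(O2)** The sets in a definable family have a uniformly bounded number of connected components. A definable function of one variable is piecewise $C^1$, and is constant or strictly monotone on each piece. In a family, the pieces are bounded in number and can be chosen to depend definably on the parameters.
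- **(O3)** Definable maps do not increase dimension, and definable subsets of $\mathbb R^q$ of dimension less than $q$ are null. Almost every fiber of a definable map $X\to\mathbb R^q$ has dimension at most $\dim X-q$.

Let $\mathcal F$ be a definable family of continuous functions on $\mathbb R^n$. We say that $(F,\mathcal D)$ is *of type $\mathcal F$* if $f_1,\dots,f_m$ and $d_{\mathcal D}$ belong to $\mathcal F$. The number $m$ is unrestricted. For example, a single family covers all problems in which $\mathcal D$ and the graph of each $f_i$ are Boolean combinations of a fixed number of polynomial inequalities of bounded degree.

### 2.3 Chains in definable sets

A long descent sequence need not lie on a monotone definable curve of bounded complexity. The next two lemmas supply curves with which it can be compared.

**Lemma 2** *Let $Y:\Pi\times(0,1)\to\mathbb R^q$ be definable. Assume that each $Y_l(\pi,\cdot)$ is continuous and is strictly increasing, strictly decreasing or constant, the alternative depending only on $l$. For every $N'$ there is $N$ with the following property. If*

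$$Y(\pi_1,\theta_1)\preceq\dots\preceq Y(\pi_N,\theta_N),$$

*then there are a set $J$ of $N'$ indices, an index $j\notin J$, a function $g$ equal to $\theta$ or to a strictly monotone $Y_l$, and numbers $\theta_i'\ge\theta_i$ for $i\in J$, such that $g(\pi_i,\theta_i')=g(\pi_j,\theta_j)$ and $Y(\pi_i,\theta_i')$ is nondecreasing in $i\in J$.*

*Proof* We pass twice to a subsequence, which is as long as we wish if $N$ is large, and we keep the notation $1,\dots,N$ for its indices. First make $\theta_i$ monotone, and append $\theta$ or $-\theta$ to $Y$ so that the hypothesis still holds.

Call a strictly monotone coordinate *rising* or *falling* according to its behavior in $\theta$. Write $j>_li$ to mean $j>i$ when $l$ is rising, and $j<i$ when $l$ is falling. For $j>_li$, let $T_l(i,j)$ be the solution $\theta$ of $Y_l(\pi_i,\theta)=Y_l(\pi_j,\theta_j)$, if there is one. Then $T_l(i,j)\ge\theta_i$.

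Given $l$, label each triple of indices as $i,i',j$, where $i<i'$ and $j>_li,i'$. By Ramsey's theorem we may assume that, for all $l,l'$, the truth of each of the following statements is independent of the triple:

- $(E_l)$: both $T_l(i,j)$ and $T_l(i',j)$ exist;
- $(l\to l')$: both exist, and $Y_{l'}(\pi_i,T_l(i,j))>Y_{l'}(\pi_{i'},T_l(i',j))$.

The appended coordinate satisfies $(E_l)$. If some $l$ satisfies $(E_l)$ and has no outgoing arrow, take $g=Y_l$, let $j$ be the last or first index as appropriate, and put $\theta_i'=T_l(i,j)$. This gives the conclusion. Suppose that there is no such $l$.

If $l\to l'$, then $l'$ is not a constant coordinate. Moreover,

$$T_{l'}(i,j')\text{ exists and }T_{l'}(i,j')<T_l(i,j)\quad\text{whenever } j'>_{l'}i\text{ and }j>_li,j'.\tag{2}$$

Indeed, for rising $l'$ we have

$$Y_{l'}(\pi_i,T_l(i,j))>Y_{l'}(\pi_{j'},T_l(j',j))\ge Y_{l'}(\pi_{j'},\theta_{j'})\ge Y_{l'}(\pi_i,\theta_i),$$

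and the intermediate value theorem applies. For falling $l'$, all three inequalities are reversed. In particular, $(E_{l'})$ holds. Following the arrows, we obtain a cycle $l_1\to\dots\to l_c\to l_1$ with $c\le q+1$.

Suppose that the cycle contains both rising and falling coordinates. Number it so that $l_c$ and $l_1$ are of different kinds. Fix a middle index $i$ and put $j_\rho=i\pm(c+1-\rho)$, with the sign chosen so that $j_\rho>_{l_\rho}i$. Then (2) gives the contradiction

$$T_{l_1}(i,j_1)>\dots>T_{l_c}(i,j_c)>T_{l_1}(i,j_1).$$

Thus all coordinates in the cycle are of one kind. Reversing the indices and replacing $Y$ by $-Y$ if necessary, we take them to be rising. With $\inf\emptyset=1$ and $\rho$ read modulo $c$, define

$$\phi_l(\theta)=\inf\{\theta'\in(0,1):Y_l(\pi_2,\theta')\ge Y_l(\pi_1,\theta)\},\qquad W_\rho=\{\theta:\phi_{l_\rho}(\theta)<\phi_{l_{\rho+1}}(\theta)\}.$$

The sets $W_1,\dots,W_c$ have no common point. By (O2), the total number of their boundary points is bounded in terms of $Y$ alone.

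For $j\ge3$ and $\theta=T_{l_\rho}(1,j)$, the arrow $l_\rho\to l_{\rho+1}$ gives $\phi_{l_\rho}(\theta)=T_{l_\rho}(2,j)<\phi_{l_{\rho+1}}(\theta)$. Hence $T_{l_\rho}(1,N-\rho)\in W_\rho$ for $\rho=1,\dots,N-3$. These numbers decrease strictly, by (2). For large $N$, some $c$ consecutive ones lie in an interval containing none of the boundary points. That interval lies in every $W_\rho$, a contradiction. □

Now let $X\subset\mathbb R^b\times\mathbb R\times\mathbb R^e$, $Y:X\to\mathbb R^q$ and $s:X\to\mathbb R$ be definable. Write $X_a=\{(t,u):(a,t,u)\in X\}$, and omit $a$ from the arguments of $Y$ and $s$. A *chain* in $X_a$ is a list of points $p_i=(t_i,u_i)$ with $t_i$ strictly increasing and $Y(p_i)$ nondecreasing.

**Lemma 3** *There are an integer $N$ and a finite set $\Gamma$ of definable partial maps $\gamma(a,P,t)$, each taking values in $X_a$ with first coordinate $t$, that have the following property. For every chain $p_1,\dots,p_N$ in any $X_a$, there are $\gamma\in\Gamma$, an index $i$ and an $e$-tuple $P$ of points $p_j$ with $j\ne i$, such that:*

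*(i) $\gamma(a,P,\cdot)$ is defined near $t_i$, and $Y$ is nondecreasing along it near $t_i$;*

*(ii) $s(\gamma(a,P,t_i))\ge s(p_i)$.*

*Proof* We use induction on $e$. If $e=0$, split $X_a$ into boundedly many points and open intervals on which each $Y_l$ is constant or strictly monotone. Two points of a long chain lie in the same interval, so $Y$ is nondecreasing there. Take $\gamma(a,t)=t$.

Let $e\ge1$, and write $u=(u',u_e)$ and $\pi=(a,t,u')$. By (O2), $X$ splits into finitely many definable pieces of two sorts. In the first, all nonempty fibers over $\pi$ are points. In the second, they are open intervals on which $s$ and each $Y_l$ are continuous, with a monotonicity type independent of $\pi$. Parametrize each interval by a definable homeomorphism from $(0,1)$, oriented so that $s$ is nondecreasing in the parameter $\theta$. For a point, use the constant parametrization and assign the point the value $\theta=1/2$.

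Fix a piece and a function $g$ as in Lemma 2. Let $X'$ consist of the tuples $(a,p^*,t,u')$ such that $(a,p^*)$ is in the piece and the equation $g(\pi,\theta)=g(a,p^*)$ has a solution $\theta$. The solution is unique and determines a point $\iota(a,p^*,t,u')\in X_a$. Apply the induction hypothesis to $X'$, $Y\circ\iota$ and $s\circ\iota$, with parameter $(a,p^*)$. Let $N'$ be the largest integer obtained from the finitely many pieces and functions $g$.

A sufficiently long chain has many points in one piece. Lemma 2 then provides a point $p^*=p_j$ and $N'$ other points whose projections $(t_i,u_i')$ form a chain in $X'_{(a,p^*)}$. The values of $s\circ\iota$ at these projections are at least the original values $s(p_i)$. Composing the maps given by the induction hypothesis with $\iota$ yields $\Gamma$. The tuple $P$ consists of $p^*$ and the $e-1$ points whose projections were used in the induction. □

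**Proposition 1** *Let $\mathcal G$ be a definable family of $C^1$ functions on $\mathbb R^d$, and let $q\ge1$. There is $C=C(\mathcal G,q)$ with the following property. Let $g_1,\dots,g_q\in\mathcal G$, and let $t\mapsto(x(t),\mu(t))\in\mathbb R^d\times\mathbb R^q_+$ be a definable map on a bounded set $E\subset\mathbb R$. Assume that $g_1(x(t))=-t$ and that every $g_j(x(t))$ is nonincreasing. Put $w=\sum_j\mu_j\nabla g_j(x)$.*

*(a) If $w=0$ and $\mu_1>0$ on $E$, then $E$ has at most $C$ points.*

*(b) If $\|w\|\le1$ on $E$ and $x(E)$ lies in a ball $B$ of radius $r$, then $\int_E\mu_1\,dt\le Cr$.*

*Proof* Consider any arc $(x(t),\mu(t))$ with $\mu\succeq0$, $g_1(x(t))=-t$ and all $g_j(x(t))$ nonincreasing. Wherever $x$ is differentiable,

$$\mu_1\le-\sum_j\mu_j\frac{d}{dt}g_j(x(t))=-\langle w,x'\rangle.\tag{3}$$

We apply Lemma 3 with $u=(x,\mu)$, $Y=-(g_j(x))_j$ and $s=\mu_1$. The parameter $a$ specifies the functions and, in (b), the ball. The set $X_a$ is defined by $g_1(x)=-t$, $\mu\succeq0$ and the pointwise conditions in (a) or (b). Thus $N$ and $\Gamma$ depend only on $\mathcal G$ and $q$.

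(a) Any $N$ points of $E$ would give a chain, and hence a monotone definable arc in $X_a$. On this arc (3) gives $\mu_1\le0$, which is impossible.

(b) Fix $L>0$, put $h=\min\{\mu_1,L\}$ and $H=\int_Eh$, and assume $H>0$. Draw $t_1,\dots,t_N$ independently from the density $h/H$. Almost surely, the corresponding points form a chain after reordering.

Take $\gamma,i,P$ from Lemma 3, and let $\xi$ be the $x$-component of $\gamma(a,P,\cdot)$. For each fixed choice of $\gamma$ and of the indices, $t_i$ is independent of $P$. It therefore almost surely avoids the finitely many points where $\xi$ is not differentiable. By Lemma 3 and (3),

$$h(t_i)\le\|\xi'(t_i)\|.$$

There are at most $K=|\Gamma|N^{e+1}$ choices of $\gamma$ and the indices. For one of them, this inequality holds with probability at least $1/K$. By Fubini's theorem, some fixed value of $P$ satisfies

$$\frac HK\le\int_{\{h\le\|\xi'\|\}}h\le\int\|\xi'\|.$$

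The curve $\xi$ lies in $B$, and its coordinates have boundedly many monotone pieces by (O2). The last integral is thus at most a constant times $r$. Let $L\to\infty$. □

### 2.4 Shrinking sublevel sets

A *staircase* is a continuous path $y:[0,T]\to\mathbb R^M$ with finitely many *nodes*, including $0$ and $T$. Between consecutive nodes, one coordinate, with index $l(\tau)$, decreases at unit speed and the others are constant.

For a definable $C^1$ map $G=(g_1,\dots,g_M)$ on $\mathbb R^d$, put

$$S(\tau)=\{x:G(x)\preceq y(\tau)\},\qquad I(\tau,x)=\{j:g_j(x)=y_j(\tau)\},$$

$$\Sigma_J=\{x:0\in\operatorname{conv}\{\nabla g_j(x):j\in J\}\}.$$

A pair $(\tau,x)$ is *singular* if $x\in S(\tau)\cap\Sigma_{I(\tau,x)}$. We call $(G,y)$ *generic* if there are finitely many singular pairs and each of them satisfies three conditions:

- $\tau$ is not a node;
- $l(\tau)\in I(\tau,x)$;
- $x\notin\Sigma_J$ for every proper subset $J$ of $I(\tau,x)$.

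**Lemma 4** *For almost every $(A,\delta)\in\mathbb R^{M\times d}\times\mathbb R^M$, the pair $(G+A,\,y+\delta)$ is generic, where $A$ is viewed as a linear map.*

*Proof* Fix $J\neq\emptyset$. Consider the triples $(A,x,\alpha)$ with $\alpha$ in the unit simplex of $\mathbb R^J$ and $\sum_{j\in J}\alpha_j(\nabla g_j(x)+A_j)=0$. For each $(x,\alpha)$ these are $d$ independent linear equations in $A$, so the triples form a set of dimension $Md+|J|-1$. By (O3), for almost every $A$ the sets $\Sigma_J$ of $G+A$ satisfy $\dim\Sigma_J\le|J|-1$ for all $J$.

Fix such an $A$, and define $\Psi_J(\tau,x)=(G(x)+Ax-y(\tau))_J$ on $[0,T]\times\Sigma_J$. A singular pair with active set $J$ lies in $\Psi_J^{-1}(\delta_J)$, which is finite for almost every $\delta$. The three excluded situations are that $\tau$ is a node, that $y_J$ is constant near $\tau$, and that $x\in\Sigma_{J'}$ for some $J'\subsetneq J$. Each has an image under $\Psi_J$ of dimension at most $|J|-1$, which almost every $\delta_J$ avoids. □

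A singular pair may have $d+1$ active indices. Nevertheless, the number of singular pairs is only of order $M^d$.

**Proposition 2** *Let $\mathcal G$ be a definable family of $C^1$ functions on $\mathbb R^d$, $d\ge1$. Suppose that $G\in\mathcal G^M$, that $(G,y)$ is generic, and that $S(0)$ is compact and either connected or empty. Then there are at most $C(\mathcal G)M^d$ singular pairs.*

*Proof* Consider a singular pair with active set $I$. By genericity and Carathéodory's theorem, $|I|\le d+1$, and a vanishing convex combination of the active gradients has only positive coefficients. Call the pair *small* if $|I|\le d$, and *full* otherwise.

At a full pair, the active gradients span $\mathbb R^d$, since otherwise Carathéodory's theorem would give a smaller set $I$. Every nonzero direction then has positive inner product with some active gradient. Hence $x$ is an isolated point of $S(\tau)$. Since $l(\tau)$ is active, $x$ belongs to no later set $S(\tau')$.

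*Small pairs.* There are at most $M^d$ choices of $(I,l)$ with $l\in I$ and $|I|\le d$. Fix one. Proposition 1(a), with $t=-y_l(\tau)$, bounds the number of times at which a singular pair has active set $I$ and $l(\tau)=l$. At each such time the corresponding points are isolated in $\{x\in\Sigma_I:G_I(x)=y_I(\tau)\}$, because there are only finitely many singular pairs. Their number is bounded by (O2). So there are $O(M^d)$ small pairs.

*Full pairs.* Let $b(\tau)$ be the number of connected components of $S(\tau)$. Let $n_1(\tau)$ and $n_2(\tau)$ count the small and full pairs at time $\tau$. We claim that, for some $K=K(\mathcal G)$, every $\tau$ and all sufficiently small $h>0$,

$$b(\tau)\le b(\tau-h),\qquad b(\tau+h)\le b(\tau)+Kn_1(\tau)-n_2(\tau),\tag{4}$$

whenever the arguments lie in $[0,T]$.

For the first inequality, take disjoint open neighborhoods of the components of $S(\tau)$. By compactness, their union contains $S(\tau-h)$ for small $h$, and each of them meets that set.

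For the second, put $S'=S(\tau+h)$. Surround each singular point $x$ at time $\tau$ by an open ball $V_x$ of a small common radius $\rho$. We require that the constraints inactive at $x$ are strict on $\overline{V_x}$, and that $V_x\cap S(\tau)=\{x\}$ for full pairs. For a full pair, $S'\cap V_x$ is empty. For a small pair and small $h$, it is cut out of $V_x$ by at most $d$ constraints, so it has at most $K$ components. Thus at most $Kn_1(\tau)$ components of $S'$ meet the balls.

Let $W$ be the compact set obtained from $S(\tau)$ by deleting the concentric open balls of radius $\rho/2$. At each point of $W$, some direction has negative inner product with all active gradients. A partition of unity gives a continuous field $v$ of such directions on $W$. By compactness there is $c>0$ such that, for all $x\in W$ and all $j$,

$$\langle\nabla g_j(x),v(x)\rangle\le-2c\quad\text{or}\quad g_j(x)\le y_j(\tau)-2c.$$

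Put $\Phi(x)=x+\eta v(x)$. For small $\eta>0$ we have $\|\Phi(x)-x\|<\rho/2$. Also, along the segment $x+[0,\eta]v(x)$, each $g_j$ either decreases at rate at least $c$ or stays below $y_j(\tau)-c$. If $h<\min\{c,c\eta\}$, it follows that $\Phi(W)\subset S'$, and that the whole segment lies in $S'$ when $x\in W\cap S'$.

Let $Q'$ be a component of $S'$ that misses all the balls $V_x$, and let $Q$ be the component of $W$ containing it. The connected set $\Phi(Q)\subset S'$ meets $Q'$, so $\Phi(Q)\subset Q'$. In particular, $Q$ determines $Q'$. Moreover, $Q$ misses the closed balls of radius $\rho/2$. Since $W$ has finitely many components, $Q$ is open and closed in $S(\tau)$. It is therefore a component of $S(\tau)$ without singular points. There are at most $b(\tau)-n_2(\tau)$ such components, which proves (4).

By (4), the function $b(\tau)+\sum_{\tau'<\tau}\big(n_2(\tau')-Kn_1(\tau')\big)$ is nonincreasing. Hence $\sum n_2\le1+K\sum n_1=O(M^d)$. □

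## 3 The proximal point method

### 3.1 Compromise problem

In the group model of [4], $f_i$ measures the dissatisfaction of agent $i$, and $\Omega_k$ consists of the decisions that no agent finds worse than $x^k$. The distance between consecutive decisions represents the inconvenience of changing. The length of a run is then the total inconvenience incurred on the way to a compromise. We determine its worst-case growth with the size of the group, for a fixed number of decision variables.

### 3.2 The algorithm

From now on, $F$ is locally Lipschitz and $\mathcal D$ is nonempty and closed. We use the notation (1) and put $\beta_k=\lambda_k\max_i\varepsilon_i^k\le\lambda_k$, the largest proximal weight.

**Algorithm 1**

*Initialization:* Pick $x^0\in\mathcal D$.

*Iterative step:* Let $x^{k+1}$ be any weakly Pareto point of $F_k$ on $\Omega_k$.

A *run* is a finite or infinite sequence produced in this way. A stopping test merely truncates a run. The iterative step is possible whenever some $f_i$ is bounded below on $\mathcal D$, since a minimizer of the $i$th component of $F_k$ on $\Omega_k$ is weakly Pareto.

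**Proposition 3** *Every run satisfies*

$$\|x^{k+1}-x^k\|=d_{\Omega_{k+1}}(x^k),\qquad\omega(x^{k+1})\le\beta_k\|x^{k+1}-x^k\|.$$

*Proof* A point $u\in\Omega_{k+1}\subset\Omega_k$ closer to $x^k$ than $x^{k+1}$ would satisfy $F_k(u)\prec F_k(x^{k+1})$. This proves the equality. Next, the function

$$u\mapsto\max_i\big(f_i(u)-f_i(x^{k+1})\big)+\frac{\beta_k}2\max\{0,\|u-x^k\|^2-\|x^{k+1}-x^k\|^2\}$$

vanishes at $x^{k+1}$. If it were negative at some $u\in\mathcal D$, we would have $u\in\Omega_k$ and $F_k(u)\prec F_k(x^{k+1})$. So $x^{k+1}$ minimizes it on $\mathcal D$, and Lemma 1 applies with every $L>\beta_k\|x^{k+1}-x^k\|$. □

## 4 Convergence analysis

### 4.1 Locally Lipschitz case

**Theorem 1** *If $\sum_k1/\lambda_k=\infty$, then every cluster point of an infinite run is Pareto critical.*

*Proof* Let $\hat x$ be a cluster point. Then $F(x^k)$ decreases to $F(\hat x)$, so the numbers $\Delta_k=\|F(x^k)-F(x^{k+1})\|_1$ are summable. Suppose that $\omega(\hat x)>0$, and choose $\sigma,\rho>0$ such that $\omega>\sigma$ on $\mathcal D\cap B[\hat x,2\rho]$.

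Let $x^k\in B[\hat x,\rho]$ and $0<t\le\rho$. Let $u$ minimize $\max_i(f_i-f_i(x^k))+\sigma\|\cdot-x^k\|$ on $\mathcal D\cap B[x^k,t]$. Lemma 1 forces $\|u-x^k\|=t$. Comparison with $x^k$ then gives $f_i(u)\le f_i(x^k)-\sigma t$ for all $i$. Since $u\in\Omega_k$ and $x^{k+1}$ is weakly Pareto, some $i$ satisfies

$$\Delta_k\ge\sigma t+\frac{\lambda_k\varepsilon_i^k}2\big(\|x^{k+1}-x^k\|^2-t^2\big).$$

Take $t=\min\{\rho,\|x^{k+1}-x^k\|\}$ if this is positive, and then $t=\min\{\rho,\sigma/\lambda_k\}$. We obtain

$$\Delta_k\ge\sigma\min\{\rho,\|x^{k+1}-x^k\|\},\qquad\Delta_k\ge\frac\sigma2\min\{\rho,\sigma/\lambda_k\}.$$

Choose $k_0$ with $\|x^{k_0}-\hat x\|<\rho/2$ and $\sum_{k\ge k_0}\Delta_k<\sigma\rho/2$. By induction, the first inequality keeps all later iterates in $B[\hat x,\rho]$. The second then contradicts $\sum_k1/\lambda_k=\infty$. □

The condition cannot be weakened. For $F(x)=x$ on $\mathbb R$ we have $x^{k+1}=x^k-1/\lambda_k$, and the run converges to a noncritical point whenever $\sum_k1/\lambda_k<\infty$.

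### 4.2 Definable case

We now prove the main result.

**Theorem 2** *Let $n\ge2$, and let $\mathcal F$ be a definable family of continuous functions on $\mathbb R^n$. There is $C=C(\mathcal F)$ such that, for every $m$, every problem $(F,\mathcal D)$ of type $\mathcal F$, every run of Algorithm 1 and every ball $B=B[z,r]$,*

$$\sum_{k:\,x^k\in B}\min\{r,\|x^{k+1}-x^k\|\}\le C\,m^{n-1}r.\tag{5}$$

*Proof* It suffices to consider a finite run $x^0,\dots,x^N$. Throughout, $k<N$ ranges over the indices with $x^k\in B$, and constants in $O(\cdot)$ depend only on $\mathcal F$. By Proposition 3, the terms of (5) are $\ell_k=\min\{r,d_{\Omega_{k+1}}(x^k)\}$.

**Step 1 (A smooth generic model).** Put $M=m+2$ and

$$G^0=(\|\cdot-z\|^2,\ d_{\mathcal D},\ F),\qquad y^j=(4r^2,\ 0,\ F(x^j)),\quad 0\le j\le N.$$

Take a staircase passing through $y^0,\dots,y^N$ at nodes $\tau_0\le\dots\le\tau_N$. Keep its first coordinate constant, and start each other coordinate above the maximum of the corresponding function on $B[z,3r]$.

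By the theorem of Lasry and Lions [16], if $f$ is bounded and uniformly continuous, then

$$f_\alpha(x)=\sup_w\inf_u\Big\{f(u)+\frac1{2\alpha}\|u-w\|^2-\frac1\alpha\|w-x\|^2\Big\}$$

is $C^1$ and tends uniformly to $f$ as $\alpha\downarrow0$. Apply this to each component of $G^0$ except the first, after composing it with the projection onto $B[z,3r]$. Then add a small linear function to every component. All functions obtained in this way belong to one definable family $\mathcal G$ of $C^1$ functions, which depends only on $\mathcal F$.

Given $0<\kappa<r^2$, we thus obtain $G\in\mathcal G^M$ whose components are within $\kappa$ of those of $G^0$ on $B[z,3r]$. Translate the staircase by a vector $\delta\in(\kappa,2\kappa)^M$, and call the result $y$.

Lemma 4 applies in $\mathbb R^n$ and in each hyperplane $H_{a,c}=\{x:x_a=c\}$. Genericity is a definable condition on the perturbation and on $c$. By Fubini's theorem, we can choose the linear terms and $\delta$ so that $(G,y)$ is generic, and so is its restriction to $H_{a,c}$ for every $a$ and almost every $c$.

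The set $S(0)$ is a ball contained in $B[z,3r]$, and

$$\Omega_j\cap B[z,2r]\subset S(\tau_j)\subset\{x:G^0(x)\preceq y^j+3\kappa(1,\dots,1)\}.$$

Hence $\tilde\ell_k=\min\{r,d_{S(\tau_{k+1})}(x^k)\}$ satisfies $\tilde\ell_k\le\ell_k$, and compactness gives $\tilde\ell_k\to\ell_k$ as $\kappa\downarrow0$. It is enough to prove $\sum_k\tilde\ell_k=O(M^{n-1}r)$.

**Step 2 (Singular iterations).** Call $k$ *singular* if some singular pair has its time in $[\tau_k,\tau_{k+1}]$, and *regular* otherwise. Singular times are not nodes, so Proposition 2 shows that the number $P$ of singular indices is $O(M^n)$.

We use the classical packing estimate for nearest-neighbor paths. For $j>k$ we have $x^j\in\Omega_{k+1}$, and hence $\|x^j-x^k\|\ge\tilde\ell_k$. The points $x^k$ with $\tilde\ell_k\ge\eta>0$ are therefore $\eta$-separated. Comparing volumes, there are at most $(3r/\eta)^n$ of them. So the $i$th largest $\tilde\ell_k$ is at most $3r\,i^{-1/n}$. Since $n\ge2$,

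$$\sum_{k\text{ singular}}\tilde\ell_k\le6rP^{1-1/n}=O(M^{n-1}r).$$

**Step 3 (Regular iterations).** For regular $k$, put $\psi(\tau)=\min\{r,d_{S(\tau)}(x^k)\}$ on $[\tau_k,\tau_{k+1}]$. This definable function is nondecreasing and goes from $0$ to $\tilde\ell_k$. It is left continuous by compactness. It is right continuous because a nonsingular point of $S(\tau)$ is a limit of points at which all constraints are strict. Therefore $\tilde\ell_k=\int\psi'$.

Where $0<\psi<r$, choose a point $x=x(\tau)$ of $S(\tau)$ nearest to $x^k$. The Fritz John conditions and nonsingularity give $\mu=\mu(\tau)\succeq0$, supported on active indices, with

$$\sum_j\mu_j\nabla g_j(x)=\frac{x^k-x}{\|x^k-x\|}.$$

By Carathéodory's theorem for cones, we may assume that the gradients indexed by the support $J$ of $\mu$ are linearly independent. Make these choices definably.

Outside a finite set of times, $x$ is $C^1$, and both the active set and $l=l(\tau)$ are locally constant. Differentiating the active constraints and the distance gives

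$$\langle\nabla g_j(x),x'\rangle=\begin{cases}-1,&j=l,\\0,&j\ne l,\end{cases}\quad(j\in J),\qquad\psi'=\mu_l\le\|x'\|.\tag{6}$$

Let $E$ be the set of these times, over all regular $k$, at which $\mu_l>0$. It remains to bound $\int_E\mu_l\,d\tau$.

**Step 4 (Removing an objective or a dimension).** We show that each $\tau\in E$ satisfies one of the following.

(A) There is $\mu^*\succeq0$, supported on at most $n-1$ active indices, with $\mu_l^*=\mu_l$ and $\|\sum_j\mu_j^*\nabla g_j(x)\|\le\sqrt n$.

(B) For some coordinate $a$, we have $\mu_l\le\sqrt n\,|x_a'|$, and $(\tau,x)$ is singular for the restriction of $(G,y)$ to $H_{a,x_a}$.

If $|J|\le n-1$, then (A) holds with $\mu^*=\mu$. Otherwise, the gradients indexed by $J$ form a basis. Choose $a$ with $\sqrt n\,|x_a'|\ge\|x'\|\ge\mu_l$. With $e_a$ the $a$th coordinate vector, write

$$-\frac{\mu_l}{x_a'}\,e_a=\sum_{j\in J}\nu_j\nabla g_j(x).$$

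This vector has norm at most $\sqrt n$. Taking its inner product with $x'$ and using (6) gives $\nu_l=\mu_l$.

If all $\nu_j$ are positive, a positive combination of active gradients is normal to $H_{a,x_a}$, so (B) holds. Otherwise, let $\mu^*$ be the first point of the segment from $\mu$ to $\nu$ at which a coordinate in $J$ vanishes. It satisfies (A), by convexity of the norm.

**Step 5 (Integration).** On the set of times satisfying (A), choose $\mu^*$ definably. Divide this set according to $l$ and the support $J^*$ of $\mu^*$. Since $l\in J^*$ and $|J^*|\le n-1$, there are at most $M^{n-1}$ parts.

On each part, $t=-y_l(\tau)$ is strictly increasing with derivative one, and $G_{J^*}(x(\tau))=y_{J^*}(\tau)$ is nonincreasing. Proposition 1(b), applied to $\mu^*/\sqrt n$, bounds the integral of $\mu_l$ over the part by $O(r)$. These times contribute $O(M^{n-1}r)$ in total.

Let $E_a$ be the set of times satisfying (B) with coordinate $a$. Changing variables on the monotone pieces of $x_a$ gives

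$$\int_{E_a}\mu_l\,d\tau\le\sqrt n\int_{E_a}|x_a'|\,d\tau=\sqrt n\int_{z_a-3r}^{z_a+3r}\#\{\tau\in E_a:x_a(\tau)=c\}\,dc.$$

The last integrand is at most the number of singular pairs in $H_{a,c}$. The restrictions of members of $\mathcal G$ to these hyperplanes form a definable family, and $S(0)\cap H_{a,c}$ is compact and convex. Proposition 2, now with $d=n-1$, bounds the integrand by $O(M^{n-1})$ for almost every $c$.

Sum over $a$, add the bound of Step 2, and let $\kappa\downarrow0$. Since $M\le3m$, we obtain (5). □

**Corollary 1** *Under the assumptions of Theorem 2, the following hold.*

*(i) An infinite run either satisfies $\|x^k\|\to\infty$, or has finite length and converges. In the second case, its limit is Pareto critical if $\sum_k1/\lambda_k=\infty$.*

*(ii) If $x^0,\dots,x^N$ lie in a ball of radius $r$, then*

$$\sum_{k<N}\|x^{k+1}-x^k\|\le2Cm^{n-1}r,\qquad\min_{1\le k\le N}\omega(x^k)\le\frac{2Cm^{n-1}r}{\sum_{k<N}1/\beta_k}.$$

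*In particular, if all $\beta_k\le1$ and $N\ge2Cm^{n-1}r/\sigma$, then one of these iterates is $\sigma$-critical.*

*Proof* (i) If there is a cluster point $\hat x$, apply (5) to $B[\hat x,1]$. Choose $k_0$ such that $\|x^{k_0}-\hat x\|<1/2$ and the tail of the series from $k_0$ is less than $1/2$. By induction, the run stays in the ball from then on, and its remaining length is less than $1/2$. Criticality follows from Theorem 1.

(ii) Each step has length at most $2r$, so it is at most twice the corresponding term of (5). The second estimate follows from the first and Proposition 3. □

### 4.3 Piecewise affine case: the bounds are attained

**Theorem 3** *For each $n\ge2$ there are a semialgebraic family $\mathcal F_n$ and a constant $c>0$ with the following property. Let $m\ge2(n-1)$, and let $\sigma>0$ be sufficiently small in terms of $m$ and $n$. Then there are a problem of type $\mathcal F_n$, with $m$ piecewise affine objectives on $\mathcal D=[0,1]^n$, and a run $x^0,\dots,x^N$ with $\lambda_k\varepsilon^k=(1,\dots,1)$, such that*

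$$\sum_{k<N}\|x^{k+1}-x^k\|\ge c\,m^{n-1},\qquad N\ge\frac{c\,m^{n-1}}\sigma,\qquad\omega(x^k)\ge\sigma\quad(k<N).$$

*No $x^k$ with $k<N$ is Pareto–Clarke critical, so the stopping test of [4] does not interrupt this run.*

*Proof* Put $p=\lfloor m/(n-1)\rfloor-1$, so that $p\ge m/(3(n-1))$. For $u\in[0,1]$, define

$$Z(u)=d_{2\mathbb Z}(pu),\qquad\zeta(u)=\big(d_{2\mathbb Z}(p^{a-1}u)\big)_{a=1}^n.$$

Then $\zeta_1(u)=u$ and $\zeta_{a+1}=Z\circ\zeta_a$. The polygonal curve $\zeta$ has constant speed $v\ge p^{n-1}$. It is affine on $p^{n-1}$ open intervals of length $p^{1-n}$, which we call *laps*, and it changes direction between consecutive laps. Put $\eta=\sigma v$, and assume that $\eta\le p^{1-n}/8$.

For $1\le a<n$ and $0\le j\le p$, let

$$g_{a,j}(x)=\max\{0,\ x_{a+1}-|px_a-2j|,\ 1-|px_a-2j-1|-x_{a+1}\}.$$

On $\mathcal D$ we have $\max_jg_{a,j}(x)=|x_{a+1}-Z(x_a)|$, so all $g_{a,j}$ vanish on the curve. Since $Z$ is Lipschitz, induction on the coordinates gives $L>0$ with

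$$(1+\sqrt n)\|x-\zeta(x_1)\|\le L\max_{a,j}g_{a,j}(x),\qquad x\in\mathcal D.\tag{7}$$

Take as objectives the functions $Lg_{a,j}(x)-\eta x_1$, repeating one of them as needed to obtain $m$ objectives. Treating $L,\eta,p,j$ as real parameters and adjoining $d_{\mathcal D}$ gives a semialgebraic family $\mathcal F_n$ independent of $m$ and $\sigma$.

Put $u_0=\eta$ and $x^k=\zeta(u_k)$, where $u_{k+1}$ minimizes $\phi_k\circ\zeta$ on $[0,1]$ and

$$\phi_k(x)=-\eta x_1+\tfrac12\|x-x^k\|^2.$$

Comparison with $u_k$ gives $0\le u_{k+1}-u_k\le2\eta$, and hence $x^{k+1}\in\Omega_k$. The function $\phi_k$ is $(1+\sqrt n)$-Lipschitz on $\mathcal D$. If some $x\in\mathcal D$ satisfied $F_k(x)\prec F_k(x^{k+1})$, then (7) would give $\phi_k(\zeta(x_1))<\phi_k(x^{k+1})$, which is impossible. Thus the sequence is a run of Algorithm 1.

Suppose that $u_k$ lies in a lap and that $u_{k+1}<1$ is its right endpoint. Put $t=u_{k+1}-u_k>0$, and let $\zeta'_\pm$ be the one-sided derivatives at $u_{k+1}$. One-sided optimality gives

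$$tv^2\le\eta\le t\langle\zeta'_-,\zeta'_+\rangle<tv^2,$$

a contradiction. So every $u_k<1$ lies in a lap.

If $u_k$ and $u_{k+1}$ lie in the same lap, stationarity gives $\|x^{k+1}-x^k\|=\eta/v=\sigma$. Hence $u_N=1$ for a first index $N$. In each lap, the first and last iterates are within $2\eta$ of the endpoints. The steps inside the lap therefore cover at least half of it, which corresponds to length at least $1/2$. The run thus has length at least $p^{n-1}/2$, and $N\ge p^{n-1}/(2\sigma)$.

Finally, let $k<N$. Since $u_k$ lies in a lap, no $px_a^k$ with $a<n$ is an integer. The expressions inside the maximum defining $g_{a,j}$ are then affine near $x^k$. They are nonpositive on the curve, so those that vanish at $x^k$ are constant in the direction $\zeta'(u_k)$. Consequently $f_i^\circ(x^k;\zeta'(u_k))=-\eta$ for all $i$. This direction is feasible, so $x^k$ is not Pareto–Clarke critical and $\omega(x^k)\ge\eta/v=\sigma$. □

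## 5 Final remarks

For fixed $n\ge2$ and semialgebraic data of fixed, sufficiently large complexity, Theorems 2 and 3 show that the worst-case length in a ball has order exactly $m^{n-1}$ times the radius. Particular families may admit smaller bounds.

The proof of Theorem 2 bounds the sum of $\min\{r,d_{\Omega_{k+1}}(x^k)\}$ for any sequence in $\mathcal D$ along which $F$ is nonincreasing. It therefore covers some of the asymmetric costs proposed at the end of [4]. Suppose that $\|x-x^k\|$ in (1) is replaced by a cost $q_k(x)$ with $c_1\|x-x^k\|\le q_k(x)\le c_2\|x-x^k\|$, where $c_1>0$. The argument of Proposition 3 gives $\|x^{k+1}-x^k\|\le(c_2/c_1)\,d_{\Omega_{k+1}}(x^k)$. Thus (5) holds with the extra factor $c_2/c_1$, even if the costs are not definable.

The constant $C(\mathcal F)$ is obtained through Ramsey's theorem, and we have no useful estimate of it. For $m$ polynomials of degree $d$, our result and the scalar bound of [10] suggest asking whether the length is $O((md)^{n-1}r)$. The present argument does not decide this.
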